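# Distribution-free guarantees for out-of-bag estimates of sensitivity: A sharp limit on the number of trees

Claude

*Autonomous unpublished manuscript*

Screening assays are judged by their sensitivity at a prescribed specificity, S@r. The MIGHT procedure estimates S@r by ranking the out-of-bag scores of a forest, and is known to be consistent under conditions on the trees and the data. We replace those conditions with a finite-sample theory. We assume only independent, identically distributed patients and a label-blind resampling scheme, such as the bootstrap, that omits each patient with probability bounded away from zero. For $n$ patients and $B$ trees, we bound the uniform distance between the score distributions of the cohort and of new patients by a function of $B/n$ alone. When $B=o(n)$, the estimate of S@r is therefore never asymptotically optimistic for $r<100$. It is consistent at all such $r$ exactly when a monotone recalibration of the scores is consistent for the posterior. The condition $B=o(n)$ is sharp: otherwise, honest forests with consistent posteriors can converge to an incorrect curve, which we compute. For trees that never abstain, adding a little noise to the scores removes the restriction on $B$.

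random forests | out-of-bag estimation | ROC curves | consistency

## Significance

Out-of-bag scores let every patient serve for both training and validation. A patient's diagnosis never enters their own score, but it does enter the scores against which theirs is ranked. We show that this leakage is negligible for every distribution and every tree construction if and only if the number of trees is of smaller order than the number of patients.

---

A screening test must find cases while raising few false alarms. Curtis et al. (1) introduced multidimensional informed generalized hypothesis testing (MIGHT) to estimate the best sensitivity that a variable set allows at specificity $r\%$. Their Lemma 1 states that the forest's posterior probabilities are consistent. Their Theorem 1 deduces that the estimate of S@r is consistent. Both are asymptotic statements that need assumptions on the splitting procedure and the distribution.

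Consistency of forest predictions has been studied at length, generally under density and smoothness conditions (2–5). It can fail for the deep trees used in practice (6). Moreover, S@r depends on ranks, which arbitrarily small changes in the scores can reverse. Bagging makes predictions stable without assumptions on the data (7), but that result controls only the size of such changes. Uniform results for leave-one-out distribution functions combine stability with a regularity condition such as a bounded density (8). Pooled leave-one-out scores are also known to distort receiver operating characteristic (ROC) curves when the signal is weak (9, 10).

We know of no earlier guarantee for pooled out-of-bag ranks that covers arbitrary trees and distributions. Here we prove one, determine how many trees it permits, and use it to characterize when the estimate of S@r is consistent.

## Results

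### An Example of Leakage Through Ranks

Suppose the biomarker is constant and each tree reports the fraction of cases in its calibration set. With infinitely many trees, each patient's score is the fraction of cases among the other patients. These scores converge to the true posterior, yet every case ranks below every control. With $B$ trees, the scores also differ by resampling noise of order $(nB)^{-1/2}$. This noise hides the gap of order $1/n$ when $B\ll n$. We show that the same protection holds for every kind of tree.

### How the Estimate Is Computed

**The forest.** The patients $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$. Here $X$ lies in any measurable space, $Y\in\{0,1\}$, and $\pi_y=\Pr(Y=y)>0$. Write $\eta(x)=\Pr(Y=1\mid X=x)$.

Given the cohort, the $B$ trees are independent and identically distributed. Each draws a bag $J\subset\{1,\dots,n\}$, independently of the data, from a permutation-invariant law. Put $a=\Pr(i\in J)$ and $\rho=1-a$. Throughout we assume
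$$a>0,\qquad \rho\ge\rho_0>0,\qquad \operatorname{Var}|J|\le na.$$
This covers the bootstrap with $O(n)$ draws and subsampling of any fraction bounded away from one.

A tree is any randomized function of the unordered data in its bag. At $x$ it reports $F(x)\in[0,1]$ or abstains, for instance at an empty leaf. Bootstrap multiplicities and the division into training and calibration sets are part of its randomization.

The score $s_i$ is the average report at $X_i$ of the trees whose bags omit $i$. A new patient $(X,Y)$ receives a score $s$ in the same way, consulting each tree independently with probability $\rho$. An empty average is zero.

**Three curves.** Put $\alpha=1-r/100$. A *threshold test* has the form $\mathbf 1\{s>t\}+c\,\mathbf 1\{s=t\}$, with $t\in[-\infty,\infty]$ and $c\in[0,1]$. We consider the largest true positive rate at false positive rate at most $\alpha$ in three senses:

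- $S(\alpha)$ ranges over all randomized tests based on $X$. This is the population S@r.
- $S_f(\alpha)$ ranges over threshold tests applied to new patients, given the forest.
- $\hat S(\alpha)$ ranges over threshold tests, with rates computed from $(s_i,Y_i)_{i\le n}$. This is the estimate, read from the linearly interpolated empirical ROC curve. It is zero if a class is absent.

### Theoretical Guarantees

**Generalization to new patients.** Write $Pf=\int f\,dP$, and let $\langle\cdot\rangle$ denote the average over $i\le n$. Call laws $P_1,\dots,P_n$ *$\kappa$-close* to $P$ if
$$\langle(P_if-Pf)^2\rangle\le\kappa\operatorname{Var}_Pf\quad\text{for all bounded measurable }f.$$
The laws of a tree conditioned on omitting, or on including, patient $i$ have this property.

A *quadrant* is a product of two open or closed lower half-lines. Define
$$\omega(x)=x^{1/6}(6-\ln x)\ \ (0<x\le1),\qquad \omega(x)=6\ \ (x>1),\qquad \Psi=\omega^3,$$
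with $\omega(0)=0$. Our main tool compares sums of $m$ independent terms, without moment or smoothness conditions.

**Lemma 1.** *If $P_1,\dots,P_n$ are $\kappa$-close to a law $P$ on $\mathbb R^2$, then*
$$\Big\langle\sup_{Q\text{ quadrant}}|P_i^{*m}(Q)-P^{*m}(Q)|\Big\rangle\le C\,\Psi(m\kappa)$$
*for every $m\ge1$, where $C$ is an absolute constant.*

We measure the discrepancy between the cohort and new patients by
$$D_n=\max_y\sup_t\Big|\tfrac1n\#\{i:s_i\le t,\ Y_i=y\}-\Pr(s\le t,\ Y=y\mid\text{forest})\Big|.$$

**Theorem 1.** *There is a constant $C$, depending only on $\rho_0$, such that the following hold for every distribution, every tree construction, and all $n$ and $B$.*

*(a) $\mathbb E D_n\le C\,\omega(B/n)$.*

*(b) The expected areas under $\hat S$ and $S_f$ differ by at most $C\,\Psi(B/n)/(\pi_0\pi_1)$.*

*(c) Suppose that trees never abstain and that independent uniform noise on $[0,h]$, $0<h\le1$, is added to every score. Then $\mathbb E D_n\le C\,\omega\big(1/(h\sqrt n)\big)$, whatever the value of $B$.*

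**Estimating the population S@r.** Define the forest's *ranking error* by
$$L_n=\inf_g\mathbb E\big[\,|g(s)-\eta(X)|\ \big|\ \text{forest}\big],$$
where $g$ ranges over nondecreasing maps into $[0,1]$. This error can vanish even when the posteriors are inconsistent, for example when they are shrunk toward the prevalence.

**Theorem 2.** *Simultaneously for all $\alpha\in(0,1]$,*
$$-\frac{6D_n+4L_n}{\pi_0\pi_1\alpha}\ \le\ \hat S(\alpha)-S(\alpha)\ \le\ \frac{6D_n}{\pi_0\pi_1\alpha}.\tag{1}$$
*For a fixed distribution and $B=o(n)$, the following convergences in probability are equivalent:*

*(i) $L_n\to0$;*

*(ii) $\sup_{\alpha_0\le\alpha\le1}|\hat S(\alpha)-S(\alpha)|\to0$ for every $\alpha_0>0$;*

*(iii) $\hat S(\alpha)\to S(\alpha)$ for every $\alpha\in(0,1)$.*

*The equivalence holds for arbitrary $B$ in the setting of Theorem 1(c), provided $h\sqrt n\to\infty$.*

The upper bound in Eq. 1 does not involve the quality of the forest. Neither Eq. 1 nor Theorem 1 involves the number of variables, which may grow arbitrarily fast.

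The step from posteriors to S@r now takes the following form. Its hypothesis follows from pointwise consistency, as in Lemma 1 of ref. 1, by dominated convergence.

**Corollary 1.** *Suppose that trees never abstain, $B\to\infty$, and the average $\eta_n$ of all trees satisfies $\mathbb E|\eta_n(X)-\eta(X)|\to0$. Then (ii) holds under any one of these conditions:*

- *$B=o(n)$;*
- *noise is added as in Theorem 1(c), with $h\to0$ and $h\sqrt n\to\infty$;*
- *the law of $\eta(X)$ has no atoms.*

### The Limit on the Number of Trees Is Sharp

By *standard honest sampling* we mean the following. The bag is either a subsample of size $na\to\infty$ with $a\to a_0\in[0,1)$, or the set of distinct patients among $\lfloor\beta n\rfloor$ bootstrap draws for a fixed $\beta>0$, in which case $a_0=1-e^{-\beta}$. For a fixed $\gamma\in(0,1)$, a random $\lceil\gamma|J|\rceil$ of its members form the calibration set, and the others determine the leaves. A leaf reports its fraction of cases among calibration patients, or $1/2$ if it has none.

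**Theorem 3.** *Use standard honest sampling, with $X$ constant and $\pi_1=1/2$, so that $S(\alpha)=\alpha$. If $B/n\to\lambda\in(0,\infty]$, then for every $\alpha\in(0,1)$,*
$$\hat S(\alpha)\to\Phi\big(\Phi^{-1}(\alpha)-\theta\big)\ \text{ in probability},\qquad \theta=2\sqrt{\frac{\gamma(1-a_0)\lambda}{1-\gamma a_0}},$$
*where $\Phi$ is the standard normal distribution function. If each tree reports $1-F$ instead, the limit is $\Phi(\Phi^{-1}(\alpha)+\theta)$.*

Both forests have consistent posteriors. When $\lambda=\infty$, they estimate a true S@98 of $0.02$ as $0$ and $1$, respectively. The area under the curve is in error by order $\sqrt\lambda$ for small $\lambda$, so Theorem 1(b) is optimal in this regime up to its logarithmic factor.

**Corollary 2.** *Use standard honest sampling on $[0,1]^d$, with $B\to\infty$. Suppose that trees have at most $\ell_n=o(na)$ leaves and that, for every distribution, the diameter of a new patient's leaf tends to zero in probability. Fix $r\in(0,100)$. The estimate of S@r is consistent for every distribution with $\pi_0\pi_1>0$ if and only if $B=o(n)$.*

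For example, grow trees to depth $k\to\infty$ with $2^k=o(na)$. At each node, with a fixed positive probability, cut a uniformly chosen side at a uniform position. Otherwise use any splitting rule. Each step then shrinks a given side by at least a quarter with probability bounded below, so the diameters vanish.

## Discussion

The accuracy of the estimate has two sources. The out-of-bag scores must represent new patients, and the forest must rank those patients well. The first is automatic when $B=o(n)$. The second is then necessary and sufficient for consistency, and a forest that ranks poorly can only understate the population S@r in the limit.

MIGHT generally uses 100,000 trees on cohorts of several hundred patients, which lies outside this regime. Theorem 3 is a worst-case statement and does not show that any estimate in ref. 1 is wrong. It shows that, with so many trees, posterior consistency alone is not enough. Theorem 1(c) gives a remedy that keeps all the trees.

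We do not claim that the exponent $1/6$ is optimal, and we have not computed the constants. The results exclude $r=100$ and resampling stratified by diagnosis. Our comparisons with ref. 1 concern its main text, because its appendix was not available to us.

## Materials and Methods

**Cited results.** We use the Neyman–Pearson lemma, Pinsker's inequality, and Lyapunov's central limit theorem. We also use Esseen's inequality (11): if $V,V',V_1,\dots,V_b$ are independent and identically distributed real variables, then every interval $I$ of length $\lambda>0$ satisfies
$$\Pr(V_1+\dots+V_b\in I)\le C\big(b\,\mathbb E\min\{(V-V')^2/\lambda^2,1\}\big)^{-1/2}.$$

**Sources of the techniques.** Lemma 1 combines Lindeberg's replacement method, the classical separation of small and large summands, and the dyadic argument of Rademacher and Menshov. Eq. 4 is the covariance argument behind the stability theorem of Soloff, Barber, and Willett (7). The second-moment expansion follows the leave-one-out analysis of Rogers and Wagner (12). Eq. 6 is a plug-in bound of a familiar kind (13), and the posterior bound in Corollary 2 is classical (14).

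**Conventions.** Constants $C$ may change between lines and depend at most on $\rho_0$. Differentiation shows that $\Psi$ is nondecreasing and concave. Also $\Psi(x)\ge\min(\sqrt x,1)$. By enlarging $C$, we may assume that $n$ is large.

## SI Appendix

### A. Proof of Lemma 1

Put $\varepsilon=\sqrt{m\kappa}$. We may assume $0<\varepsilon\le1/2$. It suffices to treat closed quadrants, since the others are increasing limits of these. Closeness gives
$$\langle m|(P_i-P)f|\rangle\le\varepsilon\,(mPf^2)^{1/2}.\tag{2}$$
Translate all laws so that both coordinates of $V\sim P$ have median zero.

**Scales.** For $l=1,2$ and integers $k\ge0$, set $\lambda_{lk}=0$ if $m\Pr(V_l\ne0)\le4^k$. Otherwise use continuity to choose $\lambda_{lk}>0$ with
$$m\,\mathbb E\min\{V_l^2/\lambda_{lk}^2,1\}=4^k.$$
The sets $A_k=\{v:|v_l|>\lambda_{lk}\text{ for some }l\}$ increase with $k$, and $mP(A_k)\le2\cdot4^k$.

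Given $V_l$, an independent copy satisfies $|V_l-V_l'|\ge|V_l|$ with probability at least $1/2$. Let $1\le b\le m$, and let $R$ be a sum of $b-1$ independent $P$-vectors and any independent vector. If $\lambda_{lk}>0$, Esseen's inequality gives
$$\Pr(R_l\in I)\le C2^{-k}w_b\quad\text{when }|I|=\lambda_{lk},\qquad w_b=\sqrt{m/b}.\tag{3}$$
For $b=1$ this is trivial, because $4^k<m$. Note that $\sum_bw_b\le2m$.

**Smoothing and replacement.** Put $k_*=\lceil3\log_2(1/\varepsilon)\rceil$, $K=2^{k_*}$, and $\tau=K^{2/3}$. Call coordinate $l$ *active* if $\lambda_{lk_*}>0$, and rescale it so that $\lambda_{lk_*}=1$.

Let $W$ have independent coordinates. Inactive ones are zero, and active ones are $\tau$ times a variable with a fixed smooth density supported in $[-1,1]$. Sandwiching quadrants and using Eq. 3, the distance in the lemma is at most the corresponding distance after adding $W$ to both sums, plus $C\tau/K\le C\varepsilon$.

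Replace the summands one at a time. At the corner $t$, the difference of the smoothed distribution functions is
$$\sum_{b=1}^m(P_i-P)\big(\phi_b-\phi_b(0)\big),\qquad \phi_b(v)=\Pr(v\le Z_b).$$
Here $Z_b$ is $t-W$ minus a sum of $b-1$ vectors with law $P$ and $m-b$ with law $P_i$, all independent. We bound the integrals outside and inside $A_{k_*}$ separately, uniformly in $t$.

**Small summands.** Outside $A_{k_*}$, inactive coordinates vanish and active ones lie in $[-1,1]$. A derivative of order $q\in\{1,2,3\}$ of the distribution function of $W$, taken in active coordinates, is at most $C\tau^{-q}$ in absolute value and is supported on a strip of width $2\tau$. By Eq. 3, the corresponding derivative of $\phi_b$ is bounded by $C\tau^{1-q}w_b/K$.

Thus, outside $A_{k_*}$, the function $\phi_b(v)-\phi_b(0)$ is a combination of monomials of degrees one and two with coefficients bounded by $Cw_b/K$, plus a remainder bounded by $Cw_b|v|^2/(K\tau^2)$.

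Each monomial $f$, restricted to $A_{k_*}^c$, has $mPf^2\le K^2$. Eq. 2 gives
$$\langle m|(P_i-P)f|\rangle\le\varepsilon K,\qquad \langle m(P_i+P)(|v|^2\mathbf 1_{A_{k_*}^c})\rangle\le CK^2.$$
Summing over $b$, this part contributes at most $C(\varepsilon+K/\tau^2)\le C\varepsilon$ on average over $i$.

**Large summands.** For $z\in\mathbb R^2$, let $k(z)$ be the least $k\le k_*$ such that each $l$ has $\lambda_{lk}=0$ or $|z_l|>\lambda_{lk}$. If there is none, put $k(z)=k_*$. The function
$$v\mapsto\big(\mathbf 1\{v\le z\}-\mathbf 1\{0\le z\}\big)\mathbf 1_{A_{k_*}}(v)$$
vanishes outside $A_{k(z)}$. Its integral against $P_i-P$ is therefore bounded by $2M_{i,k(z)}$, where
$$M_{ik}=\sup_Q|(P_i-P)(Q\cap A_k)|.$$
Eq. 3 at scale $k-1$ gives $\Pr(k(Z_b)=k)\le C2^{-k}w_b$, and this is trivial for $k=0$. So this part contributes at most $Cm\sum_{k\le k_*}2^{-k}M_{ik}$.

To bound $M_{ik}$, put $p=P(A_k)$ and $N=2k_*$. Using quantiles, divide each axis into at most $2^{N+1}$ consecutive intervals. Each is either a single point or has marginal mass at most $p2^{-N}$ under $P(\cdot\cap A_k)$. Every quadrant then lies between two grid quadrants whose masses differ by at most $2p2^{-N}$.

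Group the intervals of each axis into dyadic blocks, using $N+2$ levels. A grid quadrant is a disjoint union of products of blocks, with at most one product for each pair of levels. For a fixed pair of levels the products $E$ are disjoint, so
$$\Big\langle\max_E|(P_i-P)(E\cap A_k)|\Big\rangle\le\Big(\sum_E\kappa P(E\cap A_k)\Big)^{1/2}=\sqrt{\kappa p}.$$
Hence $\langle M_{ik}\rangle\le(N+2)^2\sqrt{\kappa p}+2p2^{-N}$. Since $p\le2\cdot4^k/m$,
$$m2^{-k}\langle M_{ik}\rangle\le C(k_*^2\varepsilon+1/K).$$
Summing over $k$ gives $Ck_*^3\varepsilon\le C\Psi(m\kappa)$. ∎

### B. Replacing a Cohort Patient by a New Patient

Scores have random denominators. We handle these by conditioning on which trees contribute to which scores.

**Lemma 2.** *Let $(P_i)$ and $(P_i')$ be $\kappa$-close and $\kappa'$-close to a law $P$ on any space. Let $T_1,\dots,T_{m+m'}$ be independent, the last $m'$ having law $P_i'$. Each has a type $c(T_b)$ taking at most eight values, and $\mathbf c$ is the sequence of types. Consider the event*
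$$\sum_{b\le m}v_{\mathbf c}(T_b)\in Q.$$
*The $\mathbb R^2$-valued map $v_{\mathbf c}$ does not depend on $i$. The quadrant $Q$ may depend on $i$, on $\mathbf c$, and on the last $m'$ variables. Changing the law of the first $m$ variables from $P_i$ to $P$ changes the probability by an amount whose absolute value, averaged over $i$, is at most $C\Psi(m\kappa+m'\kappa')$.*

*Proof.* By closeness, types with $P(c)=0$ never occur, and
$$\Big\langle\sum_c\frac{(P_i(c)-P(c))^2}{P(c)}\Big\rangle\le8\kappa.$$
The analogous bound holds for $P_i'$. Chi-squared divergence bounds relative entropy, so Pinsker's inequality applies. At an average cost $C\sqrt{m\kappa+m'\kappa'}$, we may draw all types independently from $P$ in both experiments, and then draw the variables from their conditional laws. Where a conditional law is undefined, use $P(\cdot\mid c)$.

Fix a type $c$, and let $m_c$ count its occurrences among the first $m$ variables. The fraction of indices with $P_i(c)<P(c)/2$ is at most $4\kappa/P(c)$, and $\Pr(m_c\ge1)\le mP(c)$. Redefining $P_i(\cdot\mid c)$ as $P(\cdot\mid c)$ for these indices costs at most $4m\kappa$. For the other indices,
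$$P_i(f\mid c)-P(f\mid c)=\frac{(P_i-P)\big[(f-P(f\mid c))\mathbf 1_c\big]}{P_i(c)}.$$
The conditional laws are therefore $4\kappa/P(c)$-close to $P(\cdot\mid c)$, and closeness passes to images under $v_{\mathbf c}$.

Given $\mathbf c$, replace these $m_c$ variables while conditioning on all the others. The conditioning affects only the quadrant. By Lemma 1 and Jensen's inequality, the average cost is at most
$$C\,\mathbb E\Psi\big(4m_c\kappa/P(c)\big)\le C\Psi(4m\kappa).$$
Sum over types. The claim follows if $m\kappa+m'\kappa'\le1$, and is trivial otherwise. ∎

Give every patient an independent uniform tie-breaker. Let $\xi$ be the pair (score, tie-breaker), ordered lexicographically.

**Lemma 3.** *Let $i,j,k$ be distinct patients, with $i$ in the cohort and each of $j,k$ either in the cohort or new. Consider the event $\{\xi_i\le\xi_k,\ \xi_j\le\xi_k\}$ or the event $\{\xi_i\le\xi_k\}$, intersected with any condition on the three labels. Replacing $i$ by a further new patient changes its probability by at most $C\Psi(B/n)$. This also holds with independent noise added to the scores.*

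*Proof.* Condition on the data, tie-breakers, and added noise of all patients. Let $P$ be the law of one tree, including its bag and the coins that decide which new patients consult it. Let $P_i^{\rm in}$ and $P_i^{\rm out}$ be its laws given $i\in J$ and $i\notin J$.

The covariance matrix of the inclusion indicators has eigenvalues $\operatorname{Var}|J|/n$ and $\Pr(1\in J,2\notin J)$, both at most $a$. By Cauchy–Schwarz,
$$\sum_i\operatorname{Cov}(f,\mathbf 1\{i\in J\})^2\le a\operatorname{Var}_Pf.\tag{4}$$
Each covariance equals both $a(P_i^{\rm in}f-Pf)$ and $-\rho(P_i^{\rm out}f-Pf)$. The two families are thus close to $P$ with constants
$$\kappa_{\rm in}=\frac1{na},\qquad \kappa_{\rm out}=\frac1{n\rho^2}.$$

The unconditional probability is the same for all admissible $i$, of which there are at least $n-2$. It therefore suffices to bound errors on average over $i$. Generate the forest by independently marking each tree "in" with probability $a$ and "out" otherwise, and then drawing it from $P_i^{\rm in}$ or $P_i^{\rm out}$. Patient $i$ consults the trees marked "out."

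*Step 1.* Condition on the marks, and let $m$ trees be marked "in." Change their law from $P_i^{\rm in}$ to $P$, and then to $P_i^{\rm out}$.

Let $u_j,u_k$ indicate whether a tree contributes a report to $s_j,s_k$, and take $(u_j,u_k)$ as its type. The types determine the denominators $N_j,N_k$. A changed tree contributes
$$\Big(-\frac{u_kF(X_k)}{N_k},\ \ \frac{u_jF(X_j)}{N_j}-\frac{u_kF(X_k)}{N_k}\Big)$$
to $(s_i-s_k,\ s_j-s_k)$, with absent reports read as zero. This map does not involve $i$, and $s_i$ depends only on the unchanged trees. The tie-breakers decide whether the sides of the quadrant are open or closed. For the event with one inequality, set the second coordinate to zero.

Lemma 2 therefore applies to both changes. Since $\mathbb Em=Ba$, Jensen's inequality bounds the cost by $C\Psi(Ba\kappa_{\rm in}+B\kappa_{\rm out})\le C\Psi(B/n)$.

*Step 2.* Now all trees have law $P_i^{\rm out}$, which does not involve $(X_i,Y_i)$, and the marks are independent coins. After averaging over the data, we may replace the scored patient $i$ by a new patient without changing the probability.

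*Step 3.* Condition on the data again, using the same new patient for every $i$. Change all $B$ trees from $P_i^{\rm out}$ to $P$. Lemma 2 applies with the three contribution indicators as the type, at cost $C\Psi(B\kappa_{\rm out})$. The result is the original forest evaluated on the new patient and on $j$ and $k$. ∎

### C. Proof of Theorem 1

**(a)** Fix $y$. For a (score, tie-breaker) pair $z$, put
$$H(z)=\tfrac1n\#\{i:\xi_i\le z,\ Y_i=y\}-\Pr(\xi\le z,\ Y=y\mid\text{forest}).$$
Let $\xi_0$ belong to a new patient. Expand $\mathbb EH(\xi_0)^2$, representing the conditional probabilities by further new patients. Up to an error of at most $1/n$, the result is $p_2-2p_1+p_0$. Here $p_l$ is the probability that two distinct patients, $l$ of them from the cohort, both have label $y$ and rank below $\xi_0$. Lemma 3 bounds $|p_2-p_1|$ and $|p_1-p_0|$, so
$$\mathbb EH(\xi_0)^2\le C\Psi(B/n).\tag{5}$$

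Condition on the forest and the scored cohort, and put $G(z)=\Pr(\xi\le z\mid\text{forest})$. The tie-breaker makes $G(\xi_0)$ uniform. For $z'\ge z$,
$$H(z')\ge H(z)-\big(G(z')-G(z)\big).$$

If $H(z)=-\delta<0$, then $G(z)\ge\delta$. Moreover, $H(\xi_0)\le-\delta+x$ whenever $G(\xi_0)=G(z)-x$ with $0<x<\delta$.

If $H(z)=|H(\infty)|+\delta$ with $\delta>0$, then $1-G(z)\ge\delta$. Moreover, $H(\xi_0)\ge\delta-x$ whenever $G(\xi_0)=G(z)+x$ with $0<x<\delta$.

In either case the conditional mean of $H(\xi_0)^2$ is at least $\delta^3/3$. By Jensen's inequality,
$$\mathbb E\sup_z|H(z)|\le\mathbb E|H(\infty)|+\big(3\,\mathbb EH(\xi_0)^2\big)^{1/3}.$$
The first term is the error of a class frequency and is at most $n^{-1/2}$. Eq. 5 proves (a).

**(b)** Apply Lemma 3 twice to replace both cohort patients in $\Pr(\xi_j\le\xi_i,\ Y_j=0,\ Y_i=1)$. For the upper patient, use the complementary inequality. The original probability is the expectation of the area under $\hat S$ multiplied by $n_0n_1/(n(n-1))$, where $n_y$ are the class counts. The final probability is $\pi_0\pi_1$ times the expected area under $S_f$. The two multipliers differ by $O(n^{-1/2})$ in $L^1$, which proves (b).

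**(c)** Given the cohort, let $\mu(x)$ be the mean report of a tree. Let $\mu_i(x)$ and $\mu_{ij}(x)$ be its means given that the bag omits the indicated patients.

Given the number of consulted trees, a score without noise is an average of independent bounded reports. It is therefore within $CB^{-1/2}$ in $L^1$ of $\mu_j(X_j)$ for a cohort patient $j$, and of $\mu(X)$ for a new patient. Eq. 4 and symmetry give
$$\mathbb E|\mu(X)-\mu_i(X)|+\mathbb E|\mu_j(X_j)-\mu_{ij}(X_j)|\le Cn^{-1/2}.$$
For the second term, take $f=(F(X_j)-\mu_j(X_j))\mathbf 1\{j\notin J\}$. Exchangeability gives $P_i^{\rm out}(j\notin J)\ge\rho-1/(n-1)$.

After averaging over the added noise, the probability in Lemma 3 is $C/h$-Lipschitz in the three scores. Replace each score by its mean over trees that also omit $i$. These mean functions do not involve $(X_i,Y_i)$, so we may substitute a new patient for $i$ and then reverse the approximations. The total error is at most $C(B^{-1/2}+n^{-1/2})/h$.

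Put $x=1/(h\sqrt n)$, and assume $x\le1$, since otherwise the claim is trivial. If $B>nx$, this error is at most $C\sqrt x$. If $B\le nx$, Lemma 3 gives $C\Psi(x)$. The proof of (a) now applies with $x$ in place of $B/n$. ∎

### D. Proofs of Theorem 2 and Corollary 1

Expectations in the proof of the theorem are conditional on the forest, and $\eta$ means $\eta(X)$.

**The forest's curve.** We first show
$$0\le S(\alpha)-S_f(\alpha)\le\frac{2L_n}{\pi_0\pi_1\alpha}.\tag{6}$$
The left inequality holds because a threshold test is a randomized test based on $X$.

For the right inequality, take a nondecreasing $g$ and put $e=\mathbb E|g(s)-\eta|$. Let $\phi^*$ be an optimal test and $\phi$ a threshold test with threshold $t$, both with false positive rate exactly $\alpha$. Put $c=g(t)$, using limits if $t$ is infinite. We have $\mathbb E[(1-\eta)(\phi^*-\phi)]=0$ and $(g(s)-c)(\phi^*-\phi)\le0$. Therefore
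$$(1-c)\,\mathbb E[\eta(\phi^*-\phi)]=\mathbb E[(\eta-c)(\phi^*-\phi)]\le e.$$
Also $\pi_0\alpha=\mathbb E[(1-\eta)\phi]\le1-c+e$. If $e\le\pi_0\alpha/2$, these inequalities give $S(\alpha)-S_f(\alpha)\le2e/(\pi_0\pi_1\alpha)$. Otherwise that bound exceeds one. Taking the infimum over $g$ proves Eq. 6.

**Proof of Eq. 1.** Put $\delta=3D_n/(\pi_0\pi_1)$. We may assume $\delta\le\alpha/2$, since otherwise Eq. 1 is trivial. Both classes are then present. The empirical and true rates of every threshold test differ by at most $\delta$, so
$$S_f(\alpha-\delta)-\delta\le\hat S(\alpha)\le S_f(\alpha+\delta)+\delta,\tag{7}$$
where the curves equal one beyond $\alpha=1$. The function $S$ is concave, nondecreasing, and takes values in $[0,1]$. Hence $|S(\alpha\pm\delta)-S(\alpha)|\le\delta/\alpha$. Combining this with Eqs. 6 and 7 gives Eq. 1.

**The equivalence.** Theorem 1 gives $D_n\to0$ in probability. Thus (i) implies (ii), which implies (iii).

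Assume (iii). By Eq. 7 and continuity of $S$ on $(0,1]$, we have $S_f(\alpha)\to S(\alpha)$ in probability for every $\alpha\in(0,1]$.

Fix $c\in(0,1)$. Any test $\phi$ satisfies
$$\mathbb E\big[|\eta-c|\,|\phi-\mathbf 1\{\eta>c\}|\big]=\mathbb E(\eta-c)_+-\mathbb E[(\eta-c)\phi].$$
Take the best threshold test at level $\alpha=\max\{\Pr(\eta>c\mid Y=0),\alpha'\}$, where $\alpha'>0$ is arbitrarily small. The right side is then at most $S(\alpha)-S_f(\alpha)+\alpha'$. It is affine in the randomization at the threshold, so a nonrandomized threshold test does at least as well. Hence there are nonrandomized threshold tests $\phi_c$ for which the left side tends to zero in probability.

For an integer $K$, put $g=K^{-1}\sum_c\phi_c$, summing over $c=1/K,\dots,(K-1)/K$. This is a nondecreasing function of the score. At most two grid points lie at distance less than $1/K$ from $\eta$, so
$$|g(s)-\eta|\le\frac3K+\sum_c|\eta-c|\,|\phi_c-\mathbf 1\{\eta>c\}|.$$
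Take expectations, let $n\to\infty$, and then let $K\to\infty$. This proves (i). ∎

**Proof of Corollary 1.** As in section C, both $\eta_n(X)$ and a new patient's score without noise are within $CB^{-1/2}$ of $\mu(X)$ in $L^1$. Thus $L_n\to0$ in all three cases, and the first two follow from Theorem 2.

In the third case, $(\mu_1(X_1),X_1)$ has the law of $(\mu_1(X),X)$. The approximations in section C then give $\mathbb E|s_1-\eta(X_1)|\to0$. At each $t$, both distribution functions in $D_n$ converge in probability to $\Pr(\eta(X)\le t,Y=y)$. This limit is continuous, so monotonicity makes the convergence uniform. Now apply Eq. 1. ∎

### E. Proofs of Theorem 3 and Corollary 2

Condition on the labels, whose mean $\bar Y$ tends to $1/2$ almost surely. Tree $b$ reports its calibration mean $F_b$. Put
$$\zeta_b=F_b-\bar Y,\qquad I_{bi}=\mathbf 1\{i\notin J_b\},\qquad v=\frac{1-\gamma a}{4\gamma an}.$$
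Exchangeability gives $\mathbb E\zeta_b=0$ and
$$\mathbb E[(I_{bi}-\rho)\zeta_b]=-\rho\,\frac{Y_i-\bar Y}{n-1}.$$

Fix two patients $i,j$. Given their roles and the calibration size, the remaining calibration patients are a simple random sample from the other $n-2$. The moments of its mean give
$$\mathbb E[\zeta_b^2\mid I_{bi},I_{bj}]=(1+o(1))v,\qquad \mathbb E[\zeta_b^4\mid I_{bi},I_{bj}]=O(v^2).$$
For subsampling the calibration size is fixed. For the bootstrap, $|J|/n$ concentrates exponentially by bounded differences, and each conditioning event has probability bounded below.

Since $av$ is of order $1/n$, the variables $(I_{bi}-\rho)\zeta_b$ and $(I_{bj}-\rho)\zeta_b$ have variances $(1+o(1))\rho av$, covariance $o(av)$, and fourth moments $O(av^2)$. Lyapunov's condition holds because $Ba\to\infty$. Their sums over $b$, centered and divided by $\sqrt{B\rho av}$, converge to independent standard normals.

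Let $\bar F$ and $\bar\zeta$ be averages over all trees, and put $N_i=\sum_bI_{bi}$. When $N_i>0$,
$$s_i-\bar F=\frac1{N_i}\sum_b(I_{bi}-\rho)(\zeta_b-\bar\zeta).$$
Here $N_i/(\rho B)\to1$ in probability, and the term $\bar\zeta\sum_b(I_{bi}-\rho)=O_P(\sqrt{av})$ is negligible. Define
$$Z_i=\sqrt{\frac{\rho B}{av}}\,(s_i-\bar F),\qquad \theta_n=\frac1{n-1}\sqrt{\frac{\rho B}{av}}\ \longrightarrow\ \theta.$$
The $Z_i$ have the same ranks as the scores.

If $\theta<\infty$, any two of them converge to independent unit-variance normals, with mean $\theta/2$ for a control and $-\theta/2$ for a case. Exchangeability within each class and Chebyshev's inequality give pointwise convergence of the two empirical distribution functions. The convergence is uniform because the limits are continuous. Their ROC curve is $\Phi(\Phi^{-1}(\alpha)-\theta)$.

If $\theta=\infty$, then $Z_i/\theta_n\to1/2-Y_i$ in probability, so $\hat S(\alpha)\to0$ for $\alpha<1$. Reporting $1-F$ reverses the signs in both cases. ∎

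**Proof of Corollary 2.** Condition on a tree's partition and its calibration size $M$. For a leaf $A$, let $p_A=\Pr(X\in A)$, let $\eta_A$ be its population case fraction, and let $N_A\sim\operatorname{Bin}(M,p_A)$ be its calibration count. Then
$$\mathbb E|F(X)-\eta_{A(X)}|\le\sum_Ap_A\,\mathbb E(1+N_A)^{-1/2}\le\sum_A\sqrt{p_A/M}\le\sqrt{\ell_n/M},$$
which tends to zero in probability.

For any continuous $\tilde\eta$, the error $\mathbb E|\eta_{A(X)}-\eta(X)|$ is at most $2\,\mathbb E|\eta(X)-\tilde\eta(X)|$ plus the expected oscillation of $\tilde\eta$ on $A(X)$. The oscillation vanishes, and continuous functions are dense in $L^1$. Each tree is therefore consistent in $L^1$, and so is the forest by convexity. Corollary 1 gives sufficiency.

If $B$ is not $o(n)$, then $B/n\to\lambda\in(0,\infty]$ along a subsequence. Theorem 3 gives a distribution for which the estimate is inconsistent at every $r\in(0,100)$. ∎
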